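# The Optimal Complexity of Stochastic Min-Max Optimization with One Nonconcave Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic min-max methods reach an $\varepsilon$-stationary point with $O(\varepsilon^{-4})$ samples when the risk satisfies the Polyak–Łojasiewicz (PL) condition in the dual variable. We determine what is lost when this condition fails in one dual coordinate. For an $L$-smooth risk with a scalar dual variable, initial duality gap $\Delta$ and gradient noise variance $\sigma^2$, the optimal number of iterations for $K$ cooperating agents is
$$\Theta\left(\frac{L\Delta}{\varepsilon^2}+\frac{L^2\Delta^2}{\varepsilon^4\,\log\big(1+K\varepsilon^2/(\varepsilon^2+\sigma^2)\big)}\right).$$
A single agent therefore needs $\Theta(\varepsilon^{-4})$ exact gradients, the square of the complexity of nonconvex minimization, or $\Theta(\varepsilon^{-6})$ stochastic gradients. The lower bound holds for all randomized algorithms, in polynomial dimension. A bisection method matches it up to an absolute constant.

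## I. Introduction

Adversarial and robust learning lead to problems of the form
$$\min_{x\in\mathbb R^{M_1}}\ \max_{y\in\mathbb R^{M_2}}\ J(x,y),\qquad J(x,y)=\mathbb E\,Q(x,y;\xi).$$
Without convexity, the usual goal is a point $z=(x,y)$ with $\|\nabla J(z)\|\le\varepsilon$. Cai, Alghunaim and Sayed [1] showed that a network of agents finds one in $O(\varepsilon^{-4})$ iterations with constant batch size, provided that $-J$ is PL in $y$. That condition makes every stationary point of $J(x,\cdot)$ a global maximizer, so even one multimodal dual coordinate violates it. At the other extreme, unstructured problems with many dual variables need exponentially many queries [2].

We study the first case between these extremes. We take $M_2=1$ and assume no concavity, PL condition or monotonicity. Further dual variables that do satisfy the PL condition are added in Theorem 3.

**Assumption 1 (Risk function).** The gradient $\nabla J$ is $L$-Lipschitz, and
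$$\sup_y J(0,y)-\inf_x J(x,0)\le\Delta .$$

If $J$ does not depend on $y$, this is the standard assumption of nonconvex minimization. We answer two questions. **Q1:** *How many gradients does it cost to give up the PL condition in one coordinate?* **Q2:** *How much of this cost can cooperating agents recover?*

### A. Related works

Smooth nonconvex minimization has complexity $\Theta(\varepsilon^{-2})$ with exact gradients [3] and $\Theta(\varepsilon^{-4})$ with noisy ones [4]. The same exponents hold under a dual PL condition [1], [5]. Recent lower bounds determine the dependence on the condition number for deterministic PL problems [6] and stochastic strongly concave problems [7]. Lower bounds for concave dual problems appear in [8].

For nonconvex-nonconcave problems, hardness was shown first under coupled constraints [9] and then under product constraints [10], [2]. These constructions let both dimensions grow. With one scalar per player on a square, [11] proves a deterministic lower bound of $\Omega(\varepsilon^{-1/2})$. Under Assumption 1, the best lower bounds known to us are those inherited from minimization.

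Assumption 1 is the hypothesis of Schechter's sandwich theorem [12], a relative of the mountain pass theorem [13]. Tracking a pass by bisecting between descent trajectories is due to earlier work [14], [15], and our algorithm is a finite-horizon version of that idea. Our lower bound borrows hidden random directions from [3], Bernoulli noise from [4], and smoothing by quadratic envelopes from [16].

| Structure in the dual variable | Exact gradients | Noisy gradients |
|---|---|---|
| No dual variable [3], [4] | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| PL, fixed condition number [1], [5] | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |
| **One unrestricted coordinate (this work)** | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-6})$ |

*Table I. Gradient evaluations needed to reach an $\varepsilon$-stationary point.*

### B. Main Contributions

- Our main result is a lower bound for all randomized algorithms. For one agent, it exceeds the bounds of [3], [4] by the factor $L\Delta/\varepsilon^2$.
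- We match it, with no logarithmic loss, at every noise level and for every number of agents. The speedup is linear up to $1+\sigma^2/\varepsilon^2$ agents and logarithmic afterwards.
- The rate $\Theta(\varepsilon^{-6})$ persists for a dual variable of any dimension that is PL in all coordinates but one.

*Notations.* Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. We write
$$\tau=L\Delta/\varepsilon^2,\qquad b=1+\sigma^2/\varepsilon^2 .$$

## II. Algorithm Description

### A. Centralized Scenario

A trajectory from the line $x=0$ to the hyperplane $y=0$ can lower $J$ by at most $\Delta$. If it consists of many descent steps, most of its gradients must be small. The algorithm builds such a trajectory.

Let $r=\varepsilon/(12L)$ and $N=\lceil48\tau\rceil$. To estimate a gradient, form five independent mini-batch means. Let $\hat g$ be the one that is the center of the smallest ball containing three of the five. A *step* is
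$$z\leftarrow z-r\,\hat g/\|\hat g\|,$$
with no move if $\hat g=0$. It descends in both variables.

A *shot* launched at stage $i$ takes $N-i$ steps with fresh samples and stores its positions at stages $i,\dots,N$. Its *sign* is $+$ if its final $y$-coordinate is nonnegative, and $-$ otherwise.

The algorithm keeps one current shot of each sign. A *bisection at stage $i$* launches a shot from the midpoint of their stage-$i$ positions. The new shot replaces the current shot of the same sign.

**Algorithm 1 (Shooting and bisection).**

1. Launch two shots at stage $0$ from $(0,\pm(N+1)r)$. Their signs are necessarily $\pm$.
2. Perform $\lceil\log_2(2N+2)\rceil$ bisections at stage $0$.
3. For $i=1,\dots,N$, perform two bisections at stage $i$.
4. Let $z_i^\pm$ be the stage-$i$ positions of the current shots just after the bisections of stage $i$. Output $z_I^+$, with $I$ uniform on $\{0,\dots,N-1\}$.

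### B. Distributed Scenario

Suppose one step uses $B$ samples. If $K\le B$, the agents share the sampling.

If $K>B$, let $h=\lfloor\log_2(1+K/B)\rfloor$. Over all possible signs, the next $h$ bisections involve $2^h-1$ shots. Each launch point depends only on positions of earlier shots at the launch stage. The agents therefore advance all these shots together, stage by stage, in at most $N$ iterations. They then read the signs and keep the branch that Algorithm 1 would have followed. The law of the output is unchanged.

## III. Convergence Analysis

### A. Assumptions

**Assumption 2 (Gradient noise).** For all $z$, we have $\mathbb E\nabla Q(z;\xi)=\nabla J(z)$ and $\mathbb E\|\nabla Q(z;\xi)-\nabla J(z)\|^2\le\sigma^2$.

**Assumption 3 (Agents).** In each iteration, each of $K$ agents picks a point and receives $Q$ and $\nabla Q$ there for one independent sample. The points and the final output may depend measurably on a random seed and on all replies to all agents in earlier iterations.

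### B. Main Results

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\tau\ge C$, $\sigma\ge0$, $K\ge1$ and*
$$T\le c\left(\tau+\frac{\tau^2}{\log(1+K/b)}\right).$$
*There is a dimension $M_1\le C(\tau^4+\tau^2\log(bK))$ in which every $T$-iteration algorithm fails on some instance satisfying Assumptions 1 and 2: its output $z$ has $\|\nabla J(z)\|>2\varepsilon$ with probability at least $3/4$.*

See Appendix C for the proof.

**Theorem 2.** *Under Assumptions 1–3, let $\tau\ge1$ and use mini-batches of size $\lceil Cb\rceil$. In every dimension, Algorithm 1 returns $z$ with $\mathbb E\|\nabla J(z)\|\le\varepsilon$ after*
$$O\left(\tau+\frac{\tau^2}{\log(1+K/b)}\right)$$
*iterations.*

See Appendix D for the proof. For one agent, the two theorems give the sample complexity
$$\Theta\left(\frac{L^2\Delta^2}{\varepsilon^4}+\frac{L^2\Delta^2\sigma^2}{\varepsilon^6}\right).$$

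**Theorem 3.** *Let $J(x,y,w)$ be $L$-smooth and satisfy Assumption 2, with $y$ scalar and $w$ of any dimension. Suppose that $\bar J=\max_wJ$ has gap at most $\Delta$ as in Assumption 1, and that $\|\nabla_wJ\|^2\ge2\nu(\bar J-J)$. Fix $L\ge\nu>0$, $\Delta>0$, $\sigma>0$ and a bound on $\|\nabla_wJ(0)\|$. As $\varepsilon\to0$, the optimal number of samples for reaching $\mathbb E\|\nabla J\|\le\varepsilon$ is $\Theta(\varepsilon^{-6})$.*

See Appendix E for the proof.

### C. Comparison with the PL Case

Under the PL condition, $\max_yJ$ is smooth and one descent of about $\tau$ steps suffices. Theorem 1 shows that about $\tau$ such descents are needed without it.

The hard risk has a valley floor shaped like a piece of the hyperbolic plane, whose width grows exponentially with depth. The only accessible stationary points lie near a hidden cut. Locating the cut requires about $\tau$ comparisons, and each comparison requires a new descent through about $\tau$ hidden directions. The main difficulty is to exclude all other accessible stationary points while keeping the gap of order $\tau$.

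Theorem 1 applies to the model $J=\sum_kp_kJ_k$ of [1] on every graph, by taking $J_k=J$. Conversely, agents with different local risks can run Algorithm 1 by sampling at a common point and computing weighted averages exactly. This takes $O(\tau^2(1+\sigma^2\varepsilon^{-2}\sum_kp_k^2))$ samples per agent, which is optimal for uniform weights and $K\le b$.

## IV. Conclusion

One nonconcave dual coordinate multiplies the oracle complexity of finding a stationary point by $\Theta(L\Delta/\varepsilon^2)$. Our bounds concern unconstrained problems and count oracle iterations. They leave open the optimal rates on domains of fixed diameter and for mean-square smooth losses, as well as the optimal communication cost on a sparse graph.

## Appendix A. Basic Lemmas

**Lemma 1 (Envelope [16], [17]).** *Let $p$ range over a compact set. Let $f_p(z)$ and $\nabla f_p(z)$ be jointly continuous, with each $\nabla f_p$ being $(\Lambda/2)$-Lipschitz. Put $F=\min_pf_p$ and*
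$$F^\Lambda(z)=\max_{z'}\left\{F(z')-\tfrac\Lambda2\|z'-z\|^2\right\}.$$
*The maximizer $\hat z$ is unique. The gradient $\nabla F^\Lambda(z)=\Lambda(\hat z-z)$ is $\Lambda$-Lipschitz. It is a convex combination of the vectors $\nabla f_p(\hat z)$ over those $p$ that minimize $f_p(\hat z)$.*

These are the standard properties of the Moreau envelope of the weakly convex function $-F$, combined with Danskin's formula.

**Lemma 2 (Median selection [18]).** *Let $g_1,\dots,g_5$ be independent, with $\mathbb E\|g_i-g\|^2\le s^2$. The selection $\hat g$ of Section II satisfies $\mathbb E\|\hat g-g\|^4\le Cs^4$.*

Indeed, if three of the $g_i$ lie within $t$ of $g$, the selected ball has radius at most $2t$ and contains one of them. Hence $\Pr(\|\hat g-g\|>3t)\le10(s/t)^6$.

**Lemma 3 (PL facts [19], [20]; see [1, Lemmas 1 and 2]).** *In the setting of Theorem 3, $\bar J$ is $(L+L^2/\nu)$-smooth, and $\nabla\bar J(z)=\nabla_zJ(z,w^o)$ for every maximizer $w^o$. The maximizer nearest to $w$ satisfies $\frac\nu2\|w-w^o\|^2\le\bar J(z)-J(z,w)$.*

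## Appendix B. Key Lemmas

We first construct the hard instance. Fix sufficiently small absolute constants in this order: $\eta$; then $\delta\le\eta$, a power of $1/4$; then $\gamma\ll\eta$. The constants $c,C$ in Appendices B, F and H do not depend on these three. Let $n$ be a large integer and $H=n^2$. Let $S$ be a smooth function with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $0<S'\le2$ in between.

**The surface.** A *node* is a pair of integers $v=(j,i)$ with *level* $0\le j<H$ and $-2\le i\le4^j+2$. Give the nodes independent uniform unit vectors $u_v\in\mathbb R^d$. Let $\mathcal E$ be the event that $|\langle u_v,u_{v'}\rangle|\le\delta$ for all $v\ne v'$.

Let $\phi(t)=\sqrt{8/9}\cos^2(\pi t/3)$ for $|t|\le3/2$, and $\phi(t)=0$ otherwise. Then $\phi'$ is Lipschitz, $\sum_i\phi(t-i)^2=1$ and $\sum_i\phi(t-i)=\sqrt2$. For a position $\theta\in[0,\delta]$ and a depth $s\in[1,H]$, put
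$$k_j(\theta)=\sum_i\phi(4^j\theta-i)u_{j,i},\qquad\alpha_j(s)=S\left(\frac{s-j}2\right),\qquad a(\theta,s)=\big(\alpha_j(s)k_j(\theta)\big)_{j<H}.$$
The primal variable is $x=(x_j)_{j<H}\in(\mathbb R^d)^H$.

**The cut.** Divide $[0,\delta]$ into closed *cells* of length $4^{-n}$. Choose $\theta^*$ uniformly among their $\delta4^n-1$ interior endpoints. Cells to its left have *label* $-1$, and the others have label $+1$. Put $\theta_-=0$, $\theta_+=\delta$ and
$$\mathcal P=\big\{p=(\theta,s,\ell)\in[0,\delta]\times[1,H]\times\{\pm1\}:\ \ell(\theta-\theta^*)\ge0\big\}.$$

**The potential.** Let
$$m(s)=\int_0^sS(t-5n)\,dt,\qquad \chi(y)=\int_0^{|y|}S(t/n-1)\,S(4-t/n)\,dt,$$
$$V_\ell(s,y)=\eta\left[-s+\Big(1-S\Big(\frac{\ell y}n\Big)\Big)m(s)-\frac n4S\Big(\frac sn-4\Big)\tanh\frac{\ell y}n+\chi(y)\right].$$
Direct differentiation gives the following.

- **(V1)** $V_\ell$ does not depend on $\ell$ for $s\le4n$. Everywhere, $-2\eta\le\partial_sV_\ell\le0$, and $|\partial_s^2V_\ell|,|\partial_y^2V_\ell|\le C\eta$.
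- **(V2)** $\partial_sV_\ell\le-\eta/2$ if $s\le5n$ or $\ell y\ge n$.
- **(V3)** $\ell\,\partial_yV_\ell\le-c\eta$ if $s\ge5n$ and $-2n\le\ell y\le n$.
- **(V4)** $\operatorname{sign}(y)\,\partial_yV_\ell\ge3\eta/4$ if $2n\le|y|\le3n$.

**The risk.** Let $\pi:\mathbb R^d\to\mathbb R^d$ be a smooth radial map whose radial profile has slope in $[0,1]$, is the identity on $[0,2]$, and is constant on $[3,\infty)$. Apply it to $x$ block by block. For a large constant $C_1$, and with $a=a(\theta,s)$, define
$$f_p(x,y)=\tfrac12\|x\|^2-\langle\pi(x),a\rangle+\tfrac12\|a\|^2+V_\ell(s,y)+C_1n^2\sum_\pm S\Big(\pm\frac yn-2\Big)\min\{1,4^H|\theta-\theta_\pm|\}.$$
We call the last term the *penalty*.

The noise is built from a second family. For $v=(j,i)$, put $\beta_v(x)=\langle\pi(x_j),u_v\rangle$, and say that $v$ *covers* $\theta$ if $|4^j\theta-i|\le2$. Choose continuous functions $\omega_v(\theta,s)\in[0,1]$ such that

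- $\omega_v=1$ if $|4^j\theta-i|\le3/2$ and $1\le j-s\le8$;
- $\omega_v=0$ unless $v$ covers $\theta$ and $0<j-s<9$.

Set
$$\tilde f_p=f_p+42\,\Gamma_p,\qquad\Gamma_p(x)=S(s-2n)\prod_v\big[1-\omega_v(\theta,s)\,S(40\beta_v(x)-1)\big].$$
The Hessian of $f_p$ is block diagonal with bounded blocks, and at most $45$ factors of $\Gamma_p$ are nontrivial. Lemma 1 therefore applies to both families with a large absolute constant $\Lambda$. Define
$$F=\min_{\mathcal P}f_p,\qquad\tilde F=\min_{\mathcal P}\tilde f_p,\qquad J=F^\Lambda,\qquad\tilde J=\tilde F^\Lambda .$$

The next four lemmas hold on $\mathcal E$. They are proved in Appendices F–I.

**Lemma 4 (Geometry).** *Let $s'\le s$, $a=a(\theta,s)$, $a'=a(\theta',s')$ and $\rho=s-s'+4^s|\theta-\theta'|$.*

1. *$\|\partial_sa\|\le C$ and $\langle a-a',\partial_sa\rangle\ge c\min\{1,\rho^2\}-C\delta$.*
2. *$\|a-a'\|\ge c\min\{1,\rho\}$.*
3. *If $\rho\le1$, then $\|a-a'\|\le C\rho$ and $\big\|a\big(\frac{\theta+\theta'}2,\frac{s+s'}2\big)-\frac{a+a'}2\big\|\le C\rho^2$.*
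4. *If $|\theta-\theta'|\ge4^{-n}$, then $\|a-a'\|^2\ge s'-4n$.*

**Lemma 5 (Gap and noise).** *We have $\sup_yJ(0,y)-\inf_xJ(x,0)\le n$ and $\|\nabla J-\nabla\tilde J\|\le C$.*

The central lemma says that every approximate stationary point lies at the bottom of the surface or near the cut.

**Lemma 6 (Stationary points).** *If $\|\nabla J(z)\|\le\gamma$, then some minimizer of $p\mapsto f_p(\hat z)$ has $s=H$, or has $s>4n$ and $|\theta-\theta^*|\le4^{-n}$.*

Call a node *active* at $x$ if $\beta_v(x)\ge1/80$. A *candidate* of $x$ is a pair $(\theta,j)$ with $j\ge2n$ such that $\theta$ is covered by an active node of level $j$, and by active nodes on at least $n/20$ of the levels $n,\dots,j$.

**Lemma 7 (Locality).** *Fix $z=(x,y)$. Let $\mathcal P_k$ consist of those $p\in\mathcal P$ with $s\le2n+7$, or with $s\le j+k$ for some candidate $(\theta,j)$ of $x$.*

1. *All minimizers of $f_p(\hat z)$ lie in $\mathcal P_7$. The values $J(z)$ and $\nabla J(z)$ are unchanged if $\mathcal P$ is replaced by $\mathcal P_7$.*
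2. *The values $\tilde J(z)$ and $\nabla\tilde J(z)$ are unchanged if $\mathcal P$ is replaced by $\mathcal P_0$ and the factors of inactive nodes are deleted from $\Gamma_p$.*

## Appendix C. Proof of Theorem 1

**Step 1: The loss and the scaling.** Let $\xi$ be Bernoulli with mean $q$, and put
$$Q(z;\xi)=\tilde J(z)+\frac\xi q\big(J(z)-\tilde J(z)\big).$$
Then $\mathbb EQ=J$, and the gradient variance is at most $C(1/q-1)$ by Lemma 5. Put $\lambda=qK$. We will show that, if $c_0$ is small and
$$T\le c_0\max\left\{n,\ \frac{n^2}{\log(1+\lambda)}\right\},\tag{1}$$
then with probability at least $3/4$ the event $\mathcal E$ holds and the output has $\|\nabla J\|>\gamma$. By averaging, the same probability bound then holds for a fixed instance in $\mathcal E$.

To deduce the theorem, use the loss $(LR^2/\Lambda)\,Q(z/R;\xi)$ with $R=2\varepsilon\Lambda/(L\gamma)$. Its risk is $L$-smooth, and the threshold $\gamma$ becomes $2\varepsilon$. Its gap is at most $Cn\varepsilon^2/L$, and its variance is at most $C\varepsilon^2(1/q-1)$. Take $n=\lfloor c\tau\rfloor$ and $1/q=1+\sigma^2/(C\varepsilon^2)$. Then $\log(1+\lambda)\le C\log(1+K/b)$, as required.

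Call a query *successful* if $\xi=1$. Treat the output as one more successful query, made in iteration $T+1$. By Markov's inequality, with probability at least $0.95$ there are at most $20\lambda T+1$ successes. Fix coins with this property. By (1), at most $n^2/10$ iterations then contain a success.

**Step 2: A simulated oracle.** The simulator starts with the vectors of all levels up to $2n+6$ *disclosed*. In each iteration, it finds the candidates of the queries, treating as inactive every node not disclosed in an earlier iteration or at the start. For each successful query it does two things.

- It *opens* every candidate $(\theta,j)$, by disclosing all nodes $(j',i)$ with $j'\le j+6$ and $|4^{j'}\theta-i|\le4$.
- For every candidate with $j\le3n$, it *touches* all cells within distance $2\cdot4^{-n}$ of $\theta$.

Iterations are grouped into *phases* of length $\lfloor n/20\rfloor$. At the start of each phase, every cell that has been touched in at least $n/20$ iterations becomes *ripe*, and the simulator learns its label. Replies are computed by the formulas of Lemma 7.

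**Step 3: The simulator has the data it needs.** Let $(\theta,j)$ be a candidate with $j>2n+6$. Its active node of level $j$ was disclosed in an earlier iteration by opening a candidate $(\theta',j')$, which we call its *parent*. Thus
$$j'\ge j-6,\qquad|\theta-\theta'|\le6\cdot4^{-j}.\tag{2}$$
For $s\le j$, every node $(j'',i)$ occurring in $a(\theta,s)$ has $j''<j$ and $|4^{j''}\theta'-i|\le3/2+6/4\le4$. It is therefore already disclosed. This supplies the vectors needed for $\mathcal P_0$, which is all that an unsuccessful query requires. On a successful query, opening supplies those needed for $\mathcal P_7$.

By (V1), labels matter only for $s>4n$, and hence only for candidates with $j\ge3n$. Follow the parents of such a candidate until the level is at most $2n+6$. They were opened in distinct iterations. By (2), at least $n/10$ of them have level at most $3n$, and all lie within $6n^24^{-2n}\le4^{-n}$ of $\theta$. At most $n/20$ were opened in the current phase. Consequently,
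$$\text{if }(\theta,j)\text{ is a candidate with }j\ge3n,\text{ every cell within }4^{-n}\text{ of }\theta\text{ is ripe.}\tag{3}$$
So the needed labels are known. The same chain shows that every candidate satisfies
$$j\le2n+6+6n^2/10<H-7.\tag{4}$$

**Step 4: The simulation is faithful.** Given the simulated history, each undisclosed vector is uniform and independent of the current queries. A uniform unit vector $u$ satisfies $\Pr(\langle u,e\rangle\ge t)\le\exp(-dt^2/2)$ for every unit vector $e$. There are at most $4^{H+2}$ nodes, and $\|\pi(x_j)\|\le3$.

Take $d=\lceil C(H+\log(KT+1))\rceil$. By a union bound, with probability at least $0.99$ the event $\mathcal E$ holds and no undisclosed node is ever active. In that case Lemma 7 shows that the simulated and true runs coincide. The dimension $M_1=dH$ satisfies the stated bound.

If the output of a faithful run has $\|\nabla J\|\le\gamma$, then Lemmas 6 and 7, with (3) and (4), show that a cell with endpoint $\theta^*$ is ripe. It remains to show that this is unlikely in the simulated run.

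**Step 5: Counting.** Fix the seed, the coins, and vectors in $\mathcal E$. If $k$ nodes of one level are active, summing their vectors gives $k/80\le3\sqrt{k+\delta k^2}$. Hence $k\le C$.

A cell touched by a query lies within $4\cdot4^{-n}$ of the centers $i4^{-j}$ of at least $n/20$ active nodes of levels $n,\dots,3n$. There are at most $Cn$ such nodes, and each is this close to at most ten cells. So a successful query touches at most $C$ cells. The total number of ripe cells is therefore at most
$$A=\lceil C(\lambda T+1)/n\rceil .$$

If there is only one phase, no cell becomes ripe. Otherwise $T\ge n/30$, so (1) gives $T\le c_0n^2/\log(1+\lambda)$. The number of phases is at most $\Phi=\lceil CT/n\rceil$. The run depends on $\theta^*$ only through the labels learned, and we count the possible runs.

- If $\lambda\le1$, then $A\le n/2$ for small $c_0$. There are at most $2^A\le2^{n/2}$ runs.
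- If $\lambda>1$, we use the monotonicity of the labels. The answers in a phase are determined by the number of newly ripe cells with label $-1$. These $\Phi$ numbers sum to at most $A$. So, for small $c_0$, the number of runs is at most
$$\binom{A+\Phi}{\Phi}\le\big(C(1+\lambda)\big)^\Phi\le2^{n/2}.$$

In both cases $A\le2^{n/2}$ as well. Over all runs, the ripe cells thus have at most $2^{n+1}$ endpoints. The probability that $\theta^*$ is one of them is at most $2^{n+1}/(\delta4^n-1)\le0.01$. The three exceptional probabilities sum to less than $1/4$. ∎

## Appendix D. Proof of Theorem 2

By induction, $\|z_i^+-z_i^-\|\le r$. Indeed, one step of both shots raises the distance to at most $3r$, and two bisections divide it by four.

By smoothness, a step from $z$ with estimation error $e=\|\hat g-\nabla J(z)\|$ changes $J$ by at most
$$-r\|\nabla J(z)\|+2re+Lr^2/2 .$$
Also, on a segment of length $t$, the risk exceeds its larger endpoint value by at most $Lt^2/8$. Let $U_i=\max_\pm J(z_i^\pm)$, and let $e_i^\pm$ be the errors of the stored steps from $z_i^\pm$. Then
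$$U_{i+1}\le U_i-r\|\nabla J(z_i^+)\|+2r(e_i^++e_i^-)+\big(1+\tfrac12+\tfrac98\big)Lr^2 .$$
The points $z_0^\pm$ lie on $x=0$, and the segment between $z_N^\pm$ meets $y=0$. Thus $U_0-U_N\le\Delta+Lr^2/8$, and
$$\frac1N\sum_{i<N}\|\nabla J(z_i^+)\|\le\frac\Delta{Nr}+3Lr+\frac2N\sum_{i<N}(e_i^++e_i^-).\tag{5}$$
The first two terms total at most $\varepsilon/2$.

The last sum needs care, because whether a shot is kept depends on its noise. Let $e_1,e_2,\dots$ be the errors along one shot. By Lemma 2, $\mathbb E[e_t^4\mid\text{past}]\le\zeta^4$, where the batch size makes $\zeta/\varepsilon$ as small a constant as we wish. Put
$$W=\max_{k\ge0}\sum_{t\le k}(e_t-2\zeta),\qquad X_k=\sum_{t\le k}\big(e_t-\mathbb E[e_t\mid\text{past}]\big).$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E\max_{k\le2^{l+1}}X_k^4\le C4^l\zeta^4$. Since $(u-v)_+\le u^4/v^3$ for $v>0$,
$$\mathbb EW\le\sum_{l\ge0}\mathbb E\Big(\max_{k\le2^{l+1}}X_k-2^l\zeta\Big)_+\le C\zeta\sum_{l\ge0}2^{-l}\le C\zeta .$$

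There are at most $3N$ shots. Each contributes an initial run of its errors to (5), and these runs have total length $2N$. The error sum is therefore at most $4N\zeta$ plus the sum of $W$ over all shots. Its expectation is at most $CN\zeta$, which proves the accuracy claim.

Finally, $B\le Cb$. If $K\le B$, the method uses at most $3N^2\lceil B/K\rceil$ iterations. If $K>B$, it uses at most $2N+N\lceil3N/h\rceil$. Both quantities are $O(\tau+\tau^2/\log(1+K/b))$. ∎

## Appendix E. Proof of Theorem 3

For the lower bound, subtract $\nu\|w\|^2/2$ from the instance of Theorem 1.

For the upper bound, run Algorithm 1 on $\bar J$, which is smooth by Lemma 3. In this proof, constants may depend on the fixed parameters. Every visited point has $\|z\|=O(1/\varepsilon)$, so the PL inequality gives $\bar J(z)-J(z,0)=O(\varepsilon^{-2})$.

At such a point, run gradient ascent in $w$ from $0$, with step $1/L$ and batch sizes $B_t$. The expected gaps $G_t=\mathbb E[\bar J(z)-J(z,w_t)]$ satisfy
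$$G_{t+1}\le(1-\nu/L)\,G_t+\sigma^2/(2LB_t).$$
Take $t_0=\lceil C\log(1/\varepsilon)\rceil$ steps with $B_t=\lceil C\varepsilon^{-2}(1-\nu/(2L))^{t_0-t}\rceil$. This uses $O(\varepsilon^{-2})$ samples and makes $G_{t_0}$ an arbitrarily small multiple of $\varepsilon^2$. By Lemma 3, one more mini-batch estimates $\nabla\bar J(z)$ with mean-square error a small multiple of $\varepsilon^2$.

Use five independent copies of this estimate in Lemma 2. Appendix D needs only the resulting fourth-moment bound, so $O(\varepsilon^{-4})$ estimates yield $\mathbb E\|\nabla\bar J(z)\|\le\varepsilon/2$. A last ascent gives $w$ with $L\,\mathbb E\|w-w^o\|\le\varepsilon/2$. Hence $\mathbb E\|\nabla J(z,w)\|\le\varepsilon$. ∎

## Appendix F. Proof of Lemma 4

In each block, the two points involve at most six vectors, whose Gram matrix is within $5\delta$ of the identity. At most two blocks of $\partial_sa$ are nonzero. It therefore suffices to treat orthonormal vectors, at the cost of constant factors and of the term $C\delta$ in item 1.

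The curve $t\mapsto(\phi(t-i))_i$ is injective, has constant nonzero speed, and commutes with integer shifts. Its values are orthogonal when the parameters differ by at least $3$. Hence $\kappa_j=\langle k_j(\theta),k_j(\theta')\rangle\in[0,1]$ satisfies
$$1-\kappa_j\ge c\min\{1,16^j|\theta-\theta'|^2\}.$$
We have
$$\langle a-a',\partial_sa\rangle=\sum_j\alpha_j'(s)\big[\alpha_j(s)-\alpha_j(s')\kappa_j\big],$$
and every term is nonnegative. Choose $j$ with $s-j\in[1/2,3/2]$. For this level, $\alpha_j(s)\ge c$, $\alpha_j'(s)\ge c$, and $\alpha_j(s)-\alpha_j(s')\ge c\min\{1,s-s'\}$. The bracket is at least both $\alpha_j(s)-\alpha_j(s')$ and $\alpha_j(s)(1-\kappa_j)$. This proves item 1.

The same block of $a-a'$ has norm at least $\alpha_j(s)-\alpha_j(s')$. Its norm is also at least $\alpha_j(s)\|k_j(\theta)-k_j(\theta')\|$ minus that difference. This proves item 2.

For item 3, rescale $\theta$ by $4^s$. The first and second derivatives of block $j<s$ that involve this variable are then $O(4^{j-s})$, which is summable in $j$. At most three blocks vary with the depth along the segment. Taylor's formula gives both bounds.

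For item 4, each level $n+1\le j\le s'-2$ has $\kappa_j=0$ and contributes $2$ to $\|a-a'\|^2$. ∎

## Appendix G. Proof of Lemma 5

Since $\|\pi(x)\|\le\|x\|$, the first three terms of $f_p$ have a nonnegative sum. Hence $J(x,0)\ge F(x,0)\ge-\eta(5n+1)$. Choosing $s=1$ and $\theta=\theta_\pm$ according to the sign of $y$ gives $F(x,y)\le\frac12\|x\|^2+C+3\eta n$. Thus $J(0,y)\le C+3\eta n$, which proves the gap bound.

Now fix a point and a position $\theta$. Apart from $V_\ell$, the function $f_p$ depends on $s$ through the level costs
$$\tfrac12\alpha_j^2\|k_j\|^2-\alpha_j\langle\pi(x_j),k_j\rangle .$$
Any change of $\alpha_j$ changes this cost by at most $4$.

Call level $j$ *lit* if some node $(j,i)$ with $|4^j\theta-i|\le3/2$ has $\beta_{j,i}(x)\ge1/20$. On an unlit level, $\langle\pi(x_j),k_j\rangle<1/10$. There, raising $\alpha_j$ lowers the cost by at most $1/10$, and raising it from $0$ to $1$ increases the cost by more than $1/3$. Two facts follow.

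**(a)** *If $p$ minimizes $f_p$ and $s>2n$, then some level in $(s-7,s)$ is lit.* Otherwise, $f_p$ would exceed its value at depth $s-5$ by more than $3\cdot\frac13-\frac4{10}-10\eta>0$.

**(b)** *If $f_p\le F+41$ and $s\ge2n$, then at least $n/20$ levels in $[n,s-2]$ are lit.* If $k$ of them are lit, comparison with depth $n$ gives
$$\tfrac13(s-n-2-k)-4k-16-2\eta(s-n)\le41,$$
which forces $k\ge n/20$ for large $n$.

Let $p$ minimize $f_p$. If $s\le2n$, then $\Gamma_p=0$. Otherwise, lowering $s$ by $8$ makes $\Gamma_p$ vanish, by (a), and raises $f_p$ by at most $40+16\eta$. Therefore
$$F\le\tilde F\le F+41.\tag{6}$$
The difference $\tilde J-J$ thus takes values in $[0,41]$ and has a $2\Lambda$-Lipschitz gradient. It follows that $\|\nabla\tilde J-\nabla J\|^2\le164\Lambda$. ∎

## Appendix H. Proof of Lemma 6

Write $\hat z=(x,y)$, and suppose that no minimizer is of either stated kind. By Lemma 1, there is a finitely supported probability measure $\mu$ on the minimizers with $\|\mathbb E_\mu\nabla f_p(\hat z)\|\le\gamma$.

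**Step 1: Removing $\pi$ and the penalty.** We have $\nabla_{x_j}f_p=x_j-D\pi(x_j)^\top a_j$ and $\|D\pi\|\le1$. So $\|x_j\|<2$ for every $j$, and $\pi$ is the identity near $x$. Thus $\|x-\mathbb E_\mu a\|\le\gamma$.

The penalty is nondecreasing in $|y|$, so (V4) excludes $2n\le|y|\le3n$.

If $y>3n$, every minimizer has $\theta=\theta_+$ and $\ell=1$. To see this, replace $(\theta,\ell)$ by $(\theta_+,1)$. This removes the penalty and changes the other terms by at most $Cn^2$. When $4^H|\theta-\theta_+|<1$, the label is unchanged and the other terms change by at most $C4^H|\theta-\theta_+|$. For large $C_1$, the replacement strictly lowers $f_p$ unless $\theta=\theta_+$. The case $y<-3n$ is symmetric.

In all cases, then,
$$f_p=\tfrac12\|x-a(\theta,s)\|^2+V_\ell(s,y)$$
at the minimizers, at their midpoints, and as their depth varies.

**Step 2: Most of $\mu$ lies near its deepest point.** Let $p=(\theta,s,\ell)$ have the largest depth in the support. Let $p'=(\theta',s',\ell')$ have law $\mu$, and use the notation of Lemma 4.

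If $s>1$, then $\partial_sf_p\le0$, so $\langle a-x,\partial_sa\rangle\le2\eta$ by (V1). Hence $\mathbb E\langle a-a',\partial_sa\rangle\le2\eta+C\gamma$. Item 1 of Lemma 4 and Markov's inequality give
$$\mu\{\rho>\eta^{1/4}\}\le C\eta^{1/2}.\tag{7}$$
If $s=1$, then $\rho\le4\delta$ and (7) is immediate.

**Step 3: All of $\mu$ lies near that point.** We claim that
$$V_\ell(s,y)-V_{\ell'}(s',y)\le2\eta\|a-a'\|^2 .$$
If $\ell=\ell'$ or $s'\le4n$, the left side is nonpositive by (V1). Otherwise it is at most $2\eta(s'-4n)$. In that case $|\theta-\theta'|\ge|\theta-\theta^*|>4^{-n}$, and item 4 of Lemma 4 proves the claim.

Since $f_p=f_{p'}$, the claim gives
$$\|a'-a\|^2-2\langle x-a,a'-a\rangle\le4\eta\|a'-a\|^2 .$$
Put $D=\|x-a\|$. Then $\|a'-a\|\le3D$ throughout the support. By (7) and item 3 of Lemma 4,
$$D\le\gamma+\mathbb E\|a'-a\|\le C\eta^{1/4}+C\eta^{1/2}D .$$
So $D\le C\eta^{1/4}$. By item 2, $\rho\le C\eta^{1/4}$ throughout the support.

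**Step 4: The support is a single point of the surface.** If $s>4n$, then $|\theta-\theta'|\le4^{-s}<|\theta-\theta^*|$, so $p'$ and the midpoint $p''$ of $p,p'$ both have label $\ell$. If $s\le4n$, labels do not affect $V$. Items 2 and 3 of Lemma 4, with (V1), give
$$f_{p''}-\tfrac12(f_p+f_{p'})\le-\tfrac18\|a-a'\|^2+C\eta^{1/4}\rho^2\le(-c+C\eta^{1/4})\rho^2 .$$
Minimality forces $\rho=0$. Consequently $\|x-a\|\le\gamma$ and $|\partial_yf_p|\le\gamma$.

**Step 5: Contradiction.** Since $s<H$, we have $\partial_sf_p\ge0$. Thus $\partial_sV_\ell\ge-C\gamma>-\eta/2$. By (V2), $s>5n$ and $\ell y<n$. Step 1 then gives $|y|<2n$. Now (V3) yields $|\partial_yf_p|\ge c\eta>\gamma$, a contradiction. ∎

## Appendix I. Proof of Lemma 7

Let $\mathcal N$ be the set of points $(x',y')$ with $\|\pi(x'_j)-\pi(x_j)\|\le1/80$ for all $j$.

In each family under consideration, restricted or not, the gradient in block $j$ at $x'$ equals $x'_j+O(1)$. By Lemma 1, the corresponding maximizer satisfies
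$$x_j=(1-1/\Lambda)\hat x_j+O(1/\Lambda).$$
The map $\pi$ is $1$-Lipschitz and is constant along rays outside radius $3$. So all these maximizers lie in $\mathcal N$ once $\Lambda$ is large. It therefore suffices to show that the restricted and unrestricted minima agree on $\mathcal N$.

On $\mathcal N$, a node that is inactive at $x$ has $\beta_v<1/40$. Its factor in $\Gamma_p$ equals $1$, and it lights no level.

Let $p$ minimize $f_p$ at a point of $\mathcal N$, with $s>2n+7$. Let $j$ be the last lit level below $s$. By facts (a) and (b) of Appendix G, $j>s-7$ and $(\theta,j)$ is a candidate. So $p\in\mathcal P_7$.

Let $p$ instead minimize $\tilde f_p$ there, with $s>2n+7$. By (6), $f_p\le F+41$ and $\Gamma_p<1$. The second inequality gives an active node that covers $\theta$ at some level $j>s$. By (b), $(\theta,j)$ is a candidate. So $p\in\mathcal P_0$. ∎
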